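# On the Instability of Discrimination for Ill-Posed Problems: An Elementary Proof with an Application to Magnetic Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study the separation of linear classes which are observed through a compact linear operator. Consider a sequence of pairs of parallel halfspaces in a Hilbert space, with bounded distances and with unit normals which have no convergent subsequence. A theorem of Lowery, Potthast, Vahdati and Holderbaum states that the distances between the images tend to zero along a subsequence. We prove this in a few lines from the definition of compactness, and we obtain convergence of the whole sequence.

We then give a short proof of their instability result for *Fisher's linear discriminant* in magnetic tomography. For uniformly bounded training currents and $M$ measurement points on a compact smooth surface away from the currents, the within-class scatter matrix is singular or the maximum norm of its inverse is at least of order $\sqrt M$.

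## 1. Introduction

In many applications the state of a system has to be classified from indirect measurements. For example, the quality of a fuel cell depends on its internal currents, but only their magnetic field is observed. In finite dimensions, the separation of classes after a linear measurement has been studied in [1] for random projections and in [5] for maps which nearly preserve scalar products.

For ill-posed problems the question was treated by Lowery, Potthast, Vahdati and Holderbaum [4]. Their main result, [4, Theorem 2.6], concerns pairs of parallel halfspaces with bounded distances whose unit normals $v_\ell$ have no convergent subsequence. It states that the images under a compact linear operator $A$ cannot be uniformly separated. The proof in [4], which is the only one known to us, has two cases. For normals in the range of $A^*$ it uses weak compactness and the compactness of $A^*$. For the other normals it develops a convergence theory for Tikhonov regularized classes.

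This paper has three aims. *First*, we prove the theorem without adjoints, weak convergence or regularization, and without separating the two cases. One point from each halfspace gives an inequality for the distance of the images, and into this inequality we insert the difference $v_\ell-v_m$ of two normals.

The ideas have classical origins. The inequality is of the type which appears in Douglas's criterion for range inclusion [3]. One could also finish the proof by combining that criterion with Schauder's theorem on the compactness of the adjoint [7]. Our substitution replaces both results by one line. It is modelled on the textbook proof of Schauder's theorem in Hilbert spaces, where $\|A^*w\|^2=\langle AA^*w,w\rangle$ is applied to differences to obtain a Cauchy sequence.

*Second*, we recover from the same inequality the results of [4] on the range condition $v\in A^*Y$. Here the argument is the standard one behind [3], and the resulting formula is an instance of the duality between margin and distance, compare [2]. It also repairs a step in the proof of [4, Theorem 2.5].

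*Third*, we treat Fisher's linear discriminant for the magnetic fields of uniformly bounded currents. Its instability is derived in [4, Theorem 5.2] from the convergence of quadrature and interpolation operators. We test the scatter matrix with the difference of two point evaluations instead. That nearby points give nearly equal columns is a familiar observation for kernel matrices; refined lower bounds for the inverses of such matrices are given in [6].

Section 2.1 contains the complete proof of the main theorem, and Section 2.2 discusses the range condition. In Section 3 we provide two estimates for magnetic fields, which are applied to Fisher's linear discriminant in Section 4.

## 2. Linear Classes and Ill-Posedness

Let $X$ be a real Hilbert space, $Y$ a normed space and $A:X\to Y$ a linear operator, not necessarily injective. Recall that $A$ is *compact* if it maps every bounded sequence to a sequence with a convergent subsequence. As in [4], halfspaces are closed and their normal vectors have length one.

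For two halfspaces $U^{(1)},U^{(2)}\subset X$ whose boundaries have a common normal $v$, we write

$$\rho:=\operatorname{dist}\big(U^{(1)},U^{(2)}\big),\qquad \tilde\rho:=\operatorname{dist}\big(AU^{(1)},AU^{(2)}\big). \tag{2.1}$$

If the halfspaces intersect, then $\rho=\tilde\rho=0$. Otherwise $\rho>0$ and, up to their order,

$$U^{(1)}=\{x:\ \langle x,v\rangle\ge a+\rho\},\qquad U^{(2)}=\{x:\ \langle x,v\rangle\le a\} \tag{2.2}$$

with some $a\in\mathbb R$.

### 2.1. Instability of Separation in the Image Space

We may cross the gap between the halfspaces in any direction which is not parallel to their boundaries. Each such direction gives an upper bound for $\tilde\rho$.

**LEMMA 2.1** *For two halfspaces with common unit normal $v$, the distances (2.1) satisfy*

$$\tilde\rho\,|\langle x,v\rangle|\le\rho\,\|Ax\|,\qquad x\in X. \tag{2.3}$$

*Proof.* We may assume that the left-hand side is nonzero, so that (2.2) applies. The point $av$ lies in $U^{(2)}$ and the point $av+\rho x/\langle x,v\rangle$ lies in $U^{(1)}$. Their images have distance $\rho\|Ax\|/|\langle x,v\rangle|$, which is therefore at least $\tilde\rho$. □

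**An example.** Let $A$ be a compact operator between Hilbert spaces with singular vectors $\varphi_\ell$ and positive singular values $\mu_\ell\to0$. For the normal $v=\varphi_\ell$, the choice $x=v$ gives $\tilde\rho\le\rho\mu_\ell$, which tends to zero for fixed $\rho$. This choice fails for the normals $v_\ell=(\varphi_1+\varphi_\ell)/\sqrt2$, $\ell\ge2$, since $\|Av_\ell\|\ge\mu_1/\sqrt2$. However, the component along $\varphi_1$ disappears from the difference of two such normals.

**The general case.** Taking differences always works. The following statement contains [4, Theorem 2.6], where $Y$ is a Hilbert space and the convergence is asserted for a subsequence.

**THEOREM 2.2** *Let $A:X\to Y$ be a compact linear operator. For $\ell\in\mathbb N$ let $U^{(1)}_\ell,U^{(2)}_\ell\subset X$ be halfspaces with common unit normal $v_\ell$ and distance $\rho_\ell$. Suppose that $(\rho_\ell)$ is bounded and that no subsequence of $(v_\ell)$ converges in norm. Then*

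$$\tilde\rho_\ell:=\operatorname{dist}\big(AU^{(1)}_\ell,AU^{(2)}_\ell\big)\to0,\qquad \ell\to\infty. \tag{2.4}$$

*Proof.* Let $R$ be a bound for $(\rho_\ell)$. Since the normals have length one, we have $\langle v_\ell-v_m,v_\ell\rangle=\frac12\|v_\ell-v_m\|^2$. Thus (2.3) for the $\ell$-th pair with $x=v_\ell-v_m$ gives

$$\tilde\rho_\ell\,\|v_\ell-v_m\|^2\le 2R\,\|Av_\ell-Av_m\|,\qquad \ell,m\in\mathbb N. \tag{2.5}$$

If (2.4) fails, then $\tilde\rho_\ell\ge\epsilon>0$ along some subsequence. By compactness, $(Av_\ell)$ converges along a further subsequence. Along the latter, $(v_\ell)$ is a Cauchy sequence by (2.5). Hence it converges, contrary to our assumption. □

### 2.2. The Range Condition

The range of $A^*$ played no role above. It does decide whether a single pair of classes keeps a positive distance, and this also follows from Lemma 2.1.

**THEOREM 2.3** *Let $Y$ be a real Hilbert space, let $A:X\to Y$ be bounded and linear, and consider the halfspaces (2.2) with $\rho>0$. If $v\notin A^*Y$, then $\tilde\rho=0$. If $v\in A^*Y$, then*

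$$\tilde\rho=\frac{\rho}{\|\psi\|}, \tag{2.6}$$

*where $\psi$ is the solution of $A^*\psi=v$ with least norm.*

*Proof.* Assume that $\tilde\rho>0$. By (2.3), the linear functional $Ax\mapsto\langle x,v\rangle$ is well defined on $A(X)$ and has norm at most $\rho/\tilde\rho$. It extends continuously to the closure of $A(X)$. The Riesz representation theorem then yields $\psi\in Y$ with $\langle Ax,\psi\rangle=\langle x,v\rangle$ for all $x$ and with the same norm bound, that is,

$$A^*\psi=v,\qquad \|\psi\|\le\rho/\tilde\rho. \tag{2.7}$$

This proves the first statement.

Now let $\eta$ be any solution of $A^*\eta=v$. For $x_1\in U^{(1)}$ and $x_2\in U^{(2)}$ we have

$$\rho\le\langle x_1-x_2,v\rangle=\langle Ax_1-Ax_2,\eta\rangle\le\|Ax_1-Ax_2\|\,\|\eta\|.$$

Hence $\tilde\rho>0$ and $\|\eta\|\ge\rho/\tilde\rho$. Together with (2.7), this shows that the least norm of a solution is $\rho/\tilde\rho$. □

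For $a=0$ in (2.2), the set of differences $U^{(1)}-U^{(2)}$ equals $U^{(1)}$, so that $\tilde\rho$ is the distance of $AU^{(1)}$ from the origin. Therefore Theorems 2.2 and 2.3 also contain [4, Theorems 2.3 and 2.5].

We remark that the proof of Theorem 2.5 in the preprint [4] needs such a replacement. With $R_\alpha=(\alpha I+A^*A)^{-1}A^*$ and $v\notin A^*Y$, it takes a weak limit $\psi_*$ of $R_\alpha^*v/\|R_\alpha^*v\|$ as $\alpha\to0$, and then divides by $\|\psi_*\|^2$. However,

$$|\langle Ax,R_\alpha^*v\rangle|=|\langle R_\alpha Ax,v\rangle|\le\|x\|,\qquad x\in X,$$

while $\|R_\alpha^*v\|\to\infty$ by [4, (2.33)]. Thus $\psi_*$ is orthogonal to $A(X)$. It also lies in the closure of $A(X)$, because $R_\alpha^*v\in A(X)$, and so $\psi_*=0$. By Theorem 2.3 above, the statement in [4] is correct nevertheless.

## 3. Field Estimates for Static Magnetic Tomography

We now turn to the application considered in [4]. Currents flow in a bounded domain $\Omega\subset\mathbb R^3$. Measurements are taken on a subset $\Lambda$ of the smooth boundary $\partial G$ of a bounded domain $G\supset\overline\Omega$, and we set $\delta:=\operatorname{dist}(\partial G,\overline\Omega)>0$. The field of a current density $j$ is given by the Biot-Savart law

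$$H(x)=\frac1{4\pi}\int_\Omega j(y)\times\frac{x-y}{|x-y|^3}\,dy,\qquad x\in\partial G. \tag{3.1}$$

We call $\int_\Omega|j|\,dy$ the *strength* of the current. Uniformly bounded densities, as assumed in [4, Lemma 5.3], have uniformly bounded strength.

Simulated data from wire networks or quadrature rules are covered as well. In this case $j(y)\,dy$ is replaced by a vector measure on $\overline\Omega$, the strength is its total variation, and the proofs below are unchanged.

**LEMMA 3.1** *The field of a current of strength at most $J$ satisfies*

$$|H(x)|\le B,\qquad |H(x)-H(x')|\le L\,|x-x'|,\qquad x,x'\in\partial G, \tag{3.2}$$

*with $B:=J/(4\pi\delta^2)$ and $L:=J/(2\pi\delta^3)$.*

*Proof.* The second factor under the integral in (3.1) equals $F(x-y)$, where $F(z):=z/\max(|z|,\delta)^3$. The function $F$ is continuous on $\mathbb R^3$ and bounded by $\delta^{-2}$. Its Jacobian is $\delta^{-3}I$ for $|z|<\delta$ and $|z|^{-3}(I-3zz^T/|z|^2)$ for $|z|>\delta$. Both matrices have Euclidean operator norm at most $2\delta^{-3}$, so integration along segments shows that $F$ is Lipschitz with this constant. Inserting these two bounds into (3.1) gives (3.2). □

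## 4. On the Instability of Fisher's Linear Discriminant for Field Data

Let $x_1,\dots,x_M\in\Lambda$, $M\ge2$, be distinct measurement points, and let $d_M$ be the least distance between two of them. The Cartesian components of a field at these points form a vector in $\mathbb R^{3M}$.

For each class $\xi=1,2$ we are given $N_\xi\ge2$ such training vectors $\mathbf H_\xi^{(\omega)}$ with mean $\mathbf m_\xi$. With $\mathbf h_\xi^{(\omega)}:=\mathbf H_\xi^{(\omega)}-\mathbf m_\xi$, the *within-class scatter matrix* is

$$\mathbf S_M:=\sum_{\xi=1}^2\frac1{N_\xi-1}\sum_{\omega=1}^{N_\xi}\mathbf h_\xi^{(\omega)}\big(\mathbf h_\xi^{(\omega)}\big)^T. \tag{4.1}$$

Fisher's method projects the data onto the direction $\mathbf S_M^{-1}(\mathbf m_2-\mathbf m_1)$. We write $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, and we set $\|\mathbf S_M^{-1}\|_\infty:=\infty$ if $\mathbf S_M$ is singular.

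The rank of $\mathbf S_M$ is at most $N_1+N_2-2$, so for a fixed training set the matrix is singular for all large $M$. We therefore allow the training currents and their number to depend on $M$. The following result contains [4, Theorem 5.2] and adds a rate.

**THEOREM 4.1** *In the setting of Section 3, assume that all training currents have strength at most $J$, where $J>0$ does not depend on $M$. Then, with $B$ and $L$ from Lemma 3.1,*

$$\big\|\mathbf S_M^{-1}\big\|_\infty\ge\frac1{16\,BL\,d_M}. \tag{4.2}$$

*In particular, there is $c>0$, depending only on $J$, $\delta$ and $\partial G$, such that $\|\mathbf S_M^{-1}\|_\infty\ge c\sqrt M$ for all sufficiently large $M$.*

*Proof.* Choose $p\ne q$ with $|x_p-x_q|=d_M$. Let $\mathbf u\in\mathbb R^{3M}$ have the entry $1$ at the position of the first field component at $x_p$, the entry $-1$ at the corresponding position for $x_q$, and zeros elsewhere. The estimates (3.2) hold for each training field and hence for the class means, so that

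$$\big\|\mathbf h_\xi^{(\omega)}\big\|_\infty\le2B,\qquad \big|\big(\mathbf h_\xi^{(\omega)}\big)^T\mathbf u\big|\le2Ld_M .$$

From (4.1) we obtain

$$\|\mathbf S_M\mathbf u\|_\infty\le4BLd_M\sum_{\xi=1}^2\frac{N_\xi}{N_\xi-1}\le16BLd_M. \tag{4.3}$$

Since $\|\mathbf u\|_\infty=1$, this proves (4.2).

For the rate, cover the compact smooth surface $\partial G$ by $r$ images of the unit square under maps with a common Lipschitz constant $\lambda$. For $M>r$ let $n$ be the largest integer with $rn^2<M$, so that $n\ge\frac12\sqrt{M/r}$. Divide each square into $n^2$ equal squares. Two of the $M$ points lie in the image of the same small square, and thus

$$d_M\le\frac{\sqrt2\,\lambda}{n}\le2\lambda\sqrt{\frac{2r}{M}}.$$

Inserting this into (4.2) completes the proof. □

Finally, the discretization in [4] also involves quadrature weights on $\Lambda$, which replace $\mathbf S_M$ by $\mathbf S_M\mathbf D_M$ with a diagonal matrix $\mathbf D_M$. If this product is invertible, then $\mathbf S_M^{-1}=\mathbf D_M(\mathbf S_M\mathbf D_M)^{-1}$. Hence the same growth holds for $(\mathbf S_M\mathbf D_M)^{-1}$ whenever the weights are uniformly bounded. This is the case for quadrature rules which converge for all continuous functions.
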